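\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Width-Independent Quasi-Optimality of Shallow Neural Gradient Flows along Transported Solutions: A Symmetry Framework}
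\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a priori error bounds for neural discretizations of gradient flows in which all weights evolve, with constants independent of the width and no assumption on the Jacobian. We treat semilinear energies, including $H^1$ energies, for even ReLU$^k$ networks ($k$ odd) on the sphere and Mat\'ern networks on the torus. The structural hypothesis concerns only the exact solution: its representing measure, which may be signed and singular, is moved and reweighted by smooth fields. Motion is allowed when the metric of the flow is one derivative weaker than the energy norm. The neural minimizing movement scheme, and the Gauss--Newton flow for sufficiently smooth activations, then amplify the initial error by a bounded factor. A near-best initial network therefore stays near-best, up to step-size, damping and solver errors. For $k\ge3$ and width $m$, this gives the $H^1$ error $O(m^{-1/2-(2k-1)/(2d)})$ on a class of forced heat equations for which every $m$-dimensional linear space has worst-case error at least $c\,m^{-(2k-1)/(2d)}$. For $L^2$ flows of $H^1$ energies, a smooth solution satisfies the hypothesis as long as zero is a regular value of its density. Some such condition is needed. In ReLU regression on an interval, we construct arbitrarily wide exact undamped trajectories that are second-order accurate until the density first vanishes, then lose rank and, when colliding neurons are merged, collapse to a constant.
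\end{abstract}

\noindent\textbf{Keywords:} minimizing movement scheme, Gauss--Newton method, neural Galerkin, quasi-optimality, Kolmogorov width, shallow neural networks

\section{Introduction}

A neural discretization of a gradient flow replaces the state by a network and lets its weights evolve. The reason to move the hidden weights is adaptivity. One hopes that the computed network is, at every time, about as accurate as the best network of the same size. For a linear trial space, statements of this kind go back to C\'ea's lemma.

\citet{ZWY} study the neural minimizing movement scheme (MMS) of \citet{Hu} by Riemannian optimization. They prove that it tracks the exact scheme if the Jacobian stays uniformly non-degenerate, each step is local, and each neural proximal step has a prescribed accuracy. These hypotheses concern the computed trajectory, and they do not say how the error depends on the width. That work also leaves open energies with spatial derivatives, damped and inexact Gauss--Newton steps, and whether the Gauss--Newton flow preserves non-degeneracy.

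This paper proves a nonlinear C\'ea lemma for shallow networks under a hypothesis on the exact solution alone. In place of the local geometry of the model class, we use an infinite-dimensional group of linear operators that preserves the class at every width.

\subsection{Gradient Flows of Energies with Derivatives}

Let $\calV\subset\calH$ be real Hilbert spaces, with $\calV$ dense and $\|\cdot\|_\calH\le\|\cdot\|_\calV$. We consider
\begin{equation}\label{eq:energy}
\calF_t[u]=\tfrac12\|u\|_\calV^2+\calG[u]-\ip{f(t),u},
\end{equation}
where $f\in C([0,T];\calV^*)$ and $\nabla\calG:\calH\to\calH$ is $L$-Lipschitz. Convexity of $\calG$ is not required. The gradient flow is
\begin{equation}\label{eq:flow}
\ip{\dot u,y}_\calH+\calF_t'[u]\,y=0\qquad\text{for all }y\in\calV .
\end{equation}
The main case is $\calV=H^1$ and $\calH=L^2$. It contains the forced heat equation and the Allen--Cahn equation with a truncated potential. The case $\calV=\calH$ contains regression.

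\subsection{Shallow-network Parametrization}

Let $\Omega$, the space of hidden weights, be the projective space $\mathbb{RP}^d=\mathbb S^d/\{\pm1\}$ or the torus $\mathbb T^d$.

\begin{definition}[Dictionary of order $s$]\label{def:dict}
Let $s>d/2$. A dictionary of order $s$ is a family $\sigma_w=K\delta_w$, $w\in\Omega$, where $K:H^{-s}(\Omega)\to\calV$ is an isomorphism and
\[
\ip{K\mu,K\nu}_\calV=\ip{\calP\mu,\nu}
\]
for a pseudodifferential operator $\calP$ of order $-2s$ and type $(1,0)$. We write $\alpha:=s/d$.
\end{definition}

Two examples are verified in Appendix~\ref{app:examples}. In both, $\|u\|_{H^q}^2=\ip{(1-\Delta)^qu,u}$.
\begin{enumerate}[label=(E\arabic*)]
\item \emph{ReLU$^k$ networks.} For odd $k$ and $x\in\mathbb S^d$, let $\sigma_w(x)=|w\cdot x|^k=(w\cdot x)_+^k+(-w\cdot x)_+^k$. Let $\calV$ consist of the even functions in $H^q(\mathbb S^d)$, with $q<k+\frac12$. Then
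\[
s=k-q+\frac{d+1}{2},\qquad \alpha=\frac12+\frac{2(k-q)+1}{2d}.
\]
\item \emph{Mat\'ern networks.} On $\mathbb T^d$, let $K=(1-\Delta)^{-\beta/2}$ and $\calV=H^q$. Then $s=\beta-q$.
\end{enumerate}

Fix an offset $b\in\calV$, which is not trained. For $\theta=(a_j,w_j)_{j\le m}\in(\R\times\Omega)^m$, the network is
\begin{equation}\label{eq:network}
U(\theta)=b+\frac1m\sum_{j=1}^m a_j\sigma_{w_j}=b+K\nu_\theta,\qquad \nu_\theta:=\frac1m\sum_{j=1}^ma_j\delta_{w_j}.
\end{equation}
The set of these networks is $\calN_m$, and $E_m(u):=\inf_{U\in\calN_m}\|U-u\|_\calV$ is the best-approximation error. We put $|a|^2=\frac1m\sum_ja_j^2$. A tangent vector $z=(\delta a_j,\delta w_j)_j$ has norm $|z|^2=\frac1m\sum_j(|\delta a_j|^2+|\delta w_j|^2)$.

By Sobolev embedding, $w\mapsto\sigma_w\in\calV$ is $C^1$ if $s>d/2+1$, and its derivative is $\frac12$-H\"older if $s\ge d/2+3/2$. In (E1), both conditions hold for $k\ge1$ when $\calV=L^2$ and for $k\ge3$ when $\calV=H^1$. We then write $J=\mathrm DU(\theta)$ for the Jacobian.

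\subsection{Neural MMS and the Gauss--Newton Flow}

Let $t_n=n\tau$. A \emph{neural MMS sequence} with tolerances $\varepsilon_n\ge0$ consists of networks $U^n\in\calN_m$ such that
\begin{equation}\label{eq:mms}
\calJ^n[U^{n+1}]\le\inf_{\calN_m}\calJ^n+\varepsilon_n,\qquad
\calJ^n[U]:=\frac{\|U-U^n\|_\calH^2}{2\tau}+\calF_{t_{n+1}}[U].
\end{equation}
For $s>d/2+1$ and a damping parameter $\rho\ge0$, put
\begin{equation}\label{eq:Q}
Q_{t,\theta}(z):=\tfrac12\|Jz\|_\calH^2+\calF_t'[U(\theta)]\,Jz+\tfrac\rho2|z|^2 .
\end{equation}
A \emph{Gauss--Newton trajectory} with integrable tolerance $\varepsilon(t)\ge0$ is an absolutely continuous curve $\theta(t)$ such that
\begin{equation}\label{eq:gn}
Q_{t,\theta(t)}(\dot\theta(t))\le\min_zQ_{t,\theta(t)}(z)+\varepsilon(t)\qquad\text{for a.e. }t.
\end{equation}
We call it \emph{exact} if $\varepsilon=0$. It then solves $(J^*J+\rho I)\dot\theta=-\nabla_\theta\calF_t[U(\theta)]$, with the adjoint taken in $\calH$. For $\rho=0$ this is the Dirac--Frenkel, or neural Galerkin, equation. The definition allows $J$ to have any rank.

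\subsection{Transported Solutions}

\begin{assumption}[Transported solution]\label{ass:transport}
The solution of \eqref{eq:flow} is $u(t)=b+K\mu_t$, where $\mu_0$ is a finite signed measure and
\begin{equation}\label{eq:continuity}
\partial_t\mu_t+\dv(v_t\mu_t)=\xi_t\mu_t
\end{equation}
for a vector field $v$ and a function $\xi$ that are smooth on $[0,T]\times\Omega$. Moreover, either $v\equiv0$, or $\calH$ is one derivative weaker than $\calV$:
\begin{equation}\label{eq:weaker}
\|K\nu\|_\calH\le C\|\nu\|_{H^{-s-1}}\qquad\text{for all }\nu\in H^{-s}(\Omega).
\end{equation}
\end{assumption}

In words, the exact solution is a network of possibly infinite width whose neurons are moved and reweighted smoothly. The fields $v$ and $\xi$ appear only in the analysis, and the algorithms do not know them. Condition \eqref{eq:weaker} holds in (E1) and (E2) when $\calV=H^1$ and $\calH=L^2$.

\subsection{Main Results}

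The first four results below are for a dictionary of order $s$ and an energy \eqref{eq:energy}. Statements about Gauss--Newton trajectories require $s>d/2+1$.
\begin{itemize}
\item \textbf{Width-independent error propagation (Theorems~\ref{thm:gn}, \ref{thm:mms} and~\ref{thm:lm}).} Under Assumption~\ref{ass:transport}, the error is at most a constant times the initial, damping, solver and time-discretization errors. The constant does not depend on $m$, $\tau$, $\rho$ or the Jacobian. If $s\ge d/2+3/2$ and $\tau$ is polynomially small, one inexact Levenberg--Marquardt step per time step suffices.

\item \textbf{A nonlinear C\'ea lemma (Theorem~\ref{thm:cea}).} Under Assumption~\ref{ass:transport}, a near-best initial network stays within a constant factor of $E_m(u(t))$, provided the other errors are of that size.

\item \textbf{Separation from linear trial spaces (Theorem~\ref{thm:separation}).} Under \eqref{eq:weaker}, the Gauss--Newton flow attains the rate $m^{-\alpha}$ on a class of transported solutions of forced linear equations. On that class, no $m$-dimensional linear space does better than $m^{1/2-\alpha}$.

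\item \textbf{Smooth solutions (Corollary~\ref{cor:smooth}).} In (E1) and (E2) with $\calV=H^1$ and $\calH=L^2$, the rate $m^{-\alpha}$ holds for a smooth solution as long as zero is a regular value of $\mu_t$. A large constant offset ensures this on any given time interval. For the screened Dirichlet energy it gives convergence to a neighborhood of the minimizer from any smooth initial function.

\item \textbf{Breakdown at a change of sign (Theorem~\ref{thm:breakdown}).} For ReLU regression of $x^2/2$ on an interval, there are arbitrarily wide exact undamped trajectories with error $O(m^{-2})$ until the density first vanishes. They lose rank within a further time $O(m^{-2})$. Continued by merging neurons that collide, they converge to a constant.
\end{itemize}

\noindent\textbf{Scope of this paper.}
Inner products are exact, and the initial fit is taken as given. The constants depend on the dimension and on the exact solution. For singular measures, Assumption~\ref{ass:transport} is a real restriction. It describes singularities that persist and move, as they can under a moving source, and it excludes the unforced heat flow of a singular datum.

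\subsection{Related Work}

Table~\ref{tab:comparison} summarizes the closest results.

\paragraph{(i) Gauss--Newton and mean-field convergence.}
\citet{Cayci} and \citet{ZWY} work near points where the Jacobian is non-degenerate. \citet{Arbel} prove convergence on finite data sets when the initial residual is small relative to the smallest singular value of the feature matrix. \citet{CCCF} identify the ReLU population loss on the sphere with a negative Sobolev norm, which is the identification behind Definition~\ref{def:dict}. They prove local convergence of the ordinary gradient flow at infinite width for positive densities, and they also add a constant to make the density positive.

\paragraph{(ii) Dynamical nonlinear approximation.}
\citet{Lubich} proved quasi-optimality of the Dirac--Frenkel principle with constants that depend on the curvature of the model manifold. Bounds robust to small singular values are known for low-rank matrices when the vector field is nearly tangent \citep{KLW}. For neural Galerkin schemes \citep{BPV}, \citet{FLLN} and \citet{ZCVP} bound the error by the defect of the tangent-space approximation. The a priori bound of \citet{FLLN} involves the largest defect over all parametrized functions near the solution. Our argument bounds the contribution of the defect by a multiple of the current error, which closes the estimate. One-dimensional ReLU networks are the moving finite elements of \citet{Miller}. The moving-mesh estimates of \citet{DupontLiu} are quasi-optimal relative to a given mesh motion. We know of no earlier quasi-optimality theorem relative to all networks of a given width with a width-independent constant.

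\paragraph{(iii) Approximation theory and transport estimates.}
The static rates $m^{-\alpha}$ and $m^{1/2-\alpha}$ are due to \citet{SiegelXu}, and we repeat their arguments in our setting. What is new is that the dynamics attains the first rate. For smooth solutions, networks with frozen hidden weights already attain it \citep{LMX}, so the gain from adaptivity is confined to singular solutions. Stability of transport in negative Sobolev norms is classical for particle methods with a prescribed velocity \citep{Raviart}. The commutator bound in Lemma~\ref{lem:generator} is of the kind used in the modulated-energy method \citep{Serfaty}. Here the velocity is not prescribed, and the transported network serves only as a competitor in a variational principle.

\begin{table}[t]
\centering\small
\caption{Error bounds for nonlinear parametrizations.}\label{tab:comparison}
\begin{tabular}{@{}p{3.6cm}p{5.9cm}p{5.6cm}@{}}
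\toprule
Reference & Main hypothesis & Conclusion\\
\midrule
\citet{Lubich} & Curvature bound on the manifold & Quasi-optimal, with a constant depending on curvature\\
\citet{FLLN} & Lipschitz-type vector field & Error bounded by the defect\\
\citet{ZWY} & Non-degeneracy, locality, one-step accuracy & Error bounded by the assumed accuracy\\
\citet{CCCF} & Infinite width, positive densities, small initial loss & Polynomial decay in time\\
This paper & Shallow dictionary, transported solution & Quasi-optimal, uniformly in the width\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Organization of This Paper}

Constants $c,C>0$ never depend on $m$, $\tau$, $\rho$ or the computed trajectory. A dot denotes $\mathrm d/\mathrm dt$, and $\|\mu\|_{\rm TV}$ is the total variation norm. Section~\ref{sec:symmetry} constructs the symmetries. Sections~\ref{sec:gn} and~\ref{sec:mms} prove the continuous and discrete error bounds. Section~\ref{sec:rates} derives quasi-optimality and rates, and Section~\ref{sec:breakdown} gives the example of breakdown. Appendix~\ref{app:proofs} contains the deferred proofs.

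\section{From Continuity Equations to Symmetries of the Model Class}\label{sec:symmetry}

Equation \eqref{eq:continuity} is linear, and it maps $m$ atoms to $m$ atoms. If it is applied to a network and to the exact solution together, it therefore acts linearly on their difference. This section estimates that action. Write
\[
X_t\nu:=\xi_t\nu-\dv(v_t\nu).
\]
When $v\ne0$, the operator $KX_tK^{-1}$ is unbounded on $\calV$. The next lemma gives the two weaker bounds that we need.

\begin{lemma}[Bounds on the generator]\label{lem:generator}
Suppose that $v\equiv0$ or that \eqref{eq:weaker} holds. There are $C_0\ge1$ and $N_0$, depending only on the dictionary and the two norms, such that
\begin{equation}\label{eq:omega}
\omega(t):=C_0\bigl(\|v_t\|_{C^{N_0}}+\|\xi_t\|_{C^{N_0}}\bigr)
\end{equation}
satisfies, for all $\nu\in H^{-s+1}(\Omega)$,
\begin{equation}\label{eq:generator}
|\ip{KX_t\nu,K\nu}_\calV|\le\omega(t)\|K\nu\|_\calV^2,\qquad
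\|KX_t\nu\|_\calH\le\omega(t)\|K\nu\|_\calV .
\end{equation}
The first inequality holds for every $v$, without \eqref{eq:weaker}.
\end{lemma}

\begin{proof}
By density we may take $\nu$ smooth. The formal adjoint of $X=X_t$ is $X^*=\xi+v\cdot\nabla=-X+(2\xi-\dv v)$. Since $\calP$ is symmetric,
\[
2\ip{KX\nu,K\nu}_\calV=\ip{(\calP X+X^*\calP)\nu,\nu}
=\bigl\langle\bigl([\calP,X]+(2\xi-\dv v)\calP\bigr)\nu,\nu\bigr\rangle .
\]
The commutator of scalar pseudodifferential operators of orders $-2s$ and $1$ has order $-2s$. Hence the operator on the right maps $H^{-s}$ to $H^s$, with norm bounded by finitely many derivatives of $v$ and $\xi$ \citep[Chapter~II]{Taylor}. Since $\|\nu\|_{H^{-s}}\le C\|K\nu\|_\calV$, the first inequality follows.

The operator $X$ maps $H^{-s}$ to $H^{-s-1}$, so \eqref{eq:weaker} gives the second inequality. If $v\equiv0$, then $X$ is bounded on $H^{-s}$ and we use $\|\cdot\|_\calH\le\|\cdot\|_\calV$.
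\end{proof}

Let $\Phi_{t,t'}$ be the flow of $v$. The solution operator $\Pi(t,t')$ of \eqref{eq:continuity} multiplies by a smooth positive function and pushes forward by $\Phi_{t,t'}$:
\begin{equation}\label{eq:characteristics}
\Pi(t,t')\delta_w=\exp\Bigl(\int_{t'}^t\xi_r(\Phi_{r,t'}w)\dd r\Bigr)\,\delta_{\Phi_{t,t'}w}.
\end{equation}
It is defined for either order of $t$ and $t'$. Put $S(t,t'):=K\Pi(t,t')K^{-1}$.

\begin{proposition}[Symmetries of the model class]\label{prop:symmetry}
Under Assumption~\ref{ass:transport}, let $S=S(t,t')$ and $\bar\omega=|\int_{t'}^t\omega|$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item the map $y\mapsto b+S(y-b)$ sends $u(t')$ to $u(t)$, and sends $\calN_m$ onto $\calN_m$ for every $m$;
\item $\|Sy\|_\calV\le\ee^{\bar\omega}\|y\|_\calV$ and $\|Sy-y\|_\calH\le\bar\omega\,\ee^{\bar\omega}\|y\|_\calV$ for all $y\in\calV$;
\item $E_m(u(t))\le\ee^{\bar\omega}E_m(u(t'))$ for every $m$.
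\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{eq:continuity} and \eqref{eq:characteristics}. For (b), let $y=K\nu$ with $\nu$ smooth, and put $y(r)=S(r,t')y$. By \eqref{eq:generator},
\[
\Bigl|\frac{\mathrm d}{\mathrm dr}\|y(r)\|_\calV^2\Bigr|\le2\omega(r)\|y(r)\|_\calV^2,\qquad \|y'(r)\|_\calH\le\omega(r)\|y(r)\|_\calV .
\]
Integrate both inequalities and extend by density. Part (c) follows from (a) and (b).
\end{proof}

A smooth density is transported whenever its zero set stays regular. No sign condition is needed.

\begin{lemma}[Smooth densities]\label{lem:smooth}
Let $\mu$ be smooth on $[0,T]\times\Omega$, and suppose that
\begin{equation}\label{eq:regular}
D:=\mu^2+|\nabla\mu|^2>0\quad\text{on }[0,T]\times\Omega .
\end{equation}
Then \eqref{eq:continuity} holds with $v=-D^{-1}(\partial_t\mu)\nabla\mu$ and $\xi=D^{-1}(\partial_t\mu)\mu+\dv v$.
\end{lemma}

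\begin{proof}
We have $\xi\mu-\dv(v\mu)=(\xi-\dv v)\mu-v\cdot\nabla\mu=D^{-1}(\partial_t\mu)(\mu^2+|\nabla\mu|^2)=\partial_t\mu$.
\end{proof}

\section{Convergence of the Gauss--Newton Flow}\label{sec:gn}

The proof combines two observations. Written in terms of the error, the objective \eqref{eq:Q} contains the time derivative of the squared $\calV$-error. The symmetry then supplies a competing velocity, for which the same objective is bounded by a multiple of the squared error. All our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(t):=2\int_0^t\bigl(\omega(r)+(1+r)\omega(r)^2+L^2\bigr)\dd r .
\end{equation}

\begin{theorem}[Error bound for the Gauss--Newton flow]\label{thm:gn}
Let Assumption~\ref{ass:transport} hold and let $s>d/2+1$. For every $m\ge1$, every $\rho\ge0$ and every Gauss--Newton trajectory, the error $e(t)=U(\theta(t))-u(t)$ satisfies
\begin{equation}\label{eq:gn-bound}
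\|e(t)\|_\calV^2+\frac{\rho|a(t)|^2}{1+t}\le\ee^{\Lambda(t)}\Bigl(\|e(0)\|_\calV^2+\rho\bigl(1+|a(0)|^2\bigr)+2\int_0^t\varepsilon\Bigr)
\end{equation}
for all $t\le T$ at which the trajectory is defined. If $\rho>0$, an exact trajectory exists on $[0,T]$ from every initial parameter.
\end{theorem}

\begin{proof}
\emph{Step 1: the objective in error variables.}
Finite measures belong to $H^{-s+1}$, so $\dot u=KX_t\mu_t\in\calV$. For a tangent vector $z$, write $Jz=\dot u+\eta$. Put $\gamma=\nabla\calG[U]-\nabla\calG[u]$, so that $\|\gamma\|_\calH\le L\|e\|_\calV$. Expanding \eqref{eq:Q} and using \eqref{eq:flow} with $y=\eta$ gives
\begin{equation}\label{eq:Q-error}
Q_{t,\theta}(z)=c(t)+\tfrac12\|\eta\|_\calH^2+\ip{e,\eta}_\calV+\ip{\gamma,\eta}_\calH+\tfrac\rho2|z|^2,
\end{equation}
where $c(t)$ does not depend on $z$. For $z=\dot\theta$ we have $\eta=\dot e$. Since $\frac12\|\eta\|_\calH^2+\ip{\gamma,\eta}_\calH\ge-\frac12\|\gamma\|_\calH^2$,
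\[
2\bigl(Q_{t,\theta}(\dot\theta)-c(t)\bigr)\ge\frac{\mathrm d}{\mathrm dt}\|e\|_\calV^2-L^2\|e\|_\calV^2+\rho|\dot\theta|^2 .
\]

\emph{Step 2: the competitor.}
Let $\bar z=(\xi_t(w_j)a_j,\,v_t(w_j))_j$. Then $|\bar z|^2\le\omega^2(1+|a|^2)$ and $J\bar z=KX_t\nu_\theta$. The corresponding $\eta$ is $KX_t(\nu_\theta-\mu_t)$, while $e=K(\nu_\theta-\mu_t)$. Lemma~\ref{lem:generator} and \eqref{eq:Q-error} give
\[
2\bigl(Q_{t,\theta}(\bar z)-c(t)\bigr)\le(\omega^2+2\omega+2L\omega)\|e\|_\calV^2+\rho\omega^2(1+|a|^2).
\]
By \eqref{eq:gn} and $(\omega+L)^2\le2\omega^2+2L^2$,
\begin{equation}\label{eq:differential}
\frac{\mathrm d}{\mathrm dt}\|e\|_\calV^2+\rho|\dot\theta|^2\le2(\omega+\omega^2+L^2)\|e\|_\calV^2+\rho\omega^2(1+|a|^2)+2\varepsilon .
\end{equation}

\emph{Step 3: Gr\"onwall's inequality.}
We have
\[
\frac{\mathrm d}{\mathrm dt}\frac{|a|^2}{1+t}\le\frac{2|a||\dot\theta|}{1+t}-\frac{|a|^2}{(1+t)^2}\le|\dot\theta|^2 .
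\]
Thus $Y=\|e\|_\calV^2+\rho+\rho|a|^2/(1+t)$ satisfies $\dot Y\le\dot\Lambda Y+2\varepsilon$ by \eqref{eq:differential}. This proves \eqref{eq:gn-bound}.

For $\rho>0$ the minimizer of $Q_{t,\theta}$ is continuous in $(t,\theta)$, so Peano's theorem gives a local exact trajectory. By \eqref{eq:gn-bound} it stays in a compact set, and hence it extends to $[0,T]$.
\end{proof}

\begin{remark}[Equations that are not gradient flows]
The proof uses $\calG$ only through $\|\gamma\|_\calH\le L\|e\|_\calV$. It therefore remains valid when $\nabla\calG$ is replaced, in \eqref{eq:flow} and \eqref{eq:Q}, by any $L$-Lipschitz map from $\calV$ to $\calH$. This includes advection by a bounded velocity when $\calV=H^1$ and $\calH=L^2$.
\end{remark}

The same argument applies to ordinary gradient training on a target that drifts. Here the hypothesis is placed directly on the data.

\begin{corollary}[Tracking a drifting target]\label{cor:drift}
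Let $s>d/2+1$, and let $u(t)=b+K\mu_t$, where $\mu_0$ is a finite signed measure and \eqref{eq:continuity} holds with smooth $v,\xi$. For $\rho>0$, every solution of
\[
\rho\,\dot\theta=-\nabla_\theta\,\tfrac12\|U(\theta)-u(t)\|_\calV^2
\]
satisfies \eqref{eq:gn-bound} with $L=0$ and $\varepsilon=0$.
\end{corollary}

\begin{proof}
The velocity minimizes $\ip{e,Jz}_\calV+\frac\rho2|z|^2$, which is \eqref{eq:Q-error} without its $\calH$-terms. Repeat the proof above, using only the first inequality in \eqref{eq:generator}.
\end{proof}

\section{Global Error Propagation for Neural MMS}\label{sec:mms}

\subsection{Inexact Minimizing Movements}

In discrete time the competitor is the current network moved by $S(t_{n+1},t_n)$. No derivative of the parametrization is needed, so ReLU networks with an $H^1$ energy are included. Define the consistency errors
\[
\zeta_n:=\frac{u(t_{n+1})-u(t_n)}{\tau}-\dot u(t_{n+1}),\qquad R_\tau^2:=\sum_{t_{n+1}\le T}\tau\|\zeta_n\|_\calH^2 .
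\]
Assumption~\ref{ass:transport} implies $u\in C^1([0,T];\calH)$, so $R_\tau\to0$ as $\tau\to0$. If $\ddot u\in L^2(0,T;\calH)$, Taylor's formula gives $R_\tau\le\tau\|\ddot u\|_{L^2(0,T;\calH)}$.

\begin{theorem}[Error propagation for neural MMS]\label{thm:mms}
Let Assumption~\ref{ass:transport} hold and let $2L\tau\le1$. For every $m\ge1$ and every neural MMS sequence, the errors $e_n=U^n-u(t_n)$ satisfy
\begin{equation}\label{eq:mms-bound}
\|e_n\|_\calV^2\le\ee^{4\Lambda(t_n)}\Bigl(\|e_0\|_\calV^2+8R_\tau^2+2\sum_{i<n}\varepsilon_i\Bigr),\qquad t_n\le T.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the objective in error variables.}
Put $u^+=u(t_{n+1})$ and write a candidate as $U=u^++e_n+h$. Then $U-U^n=u^+-u(t_n)+h$. Expanding $\calJ^n$ and using \eqref{eq:flow} at $t_{n+1}$ with $y=h$ gives
\[
\calJ^n[U]=c_n+\tfrac12\|e_n+h\|_\calV^2+B(h),
\]
where $c_n$ does not depend on $h$ and
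\[
B(h)=\frac{\|h\|_\calH^2}{2\tau}+\ip{\zeta_n,h}_\calH+\calG[u^++e_n+h]-\calG[u^++e_n]-\ip{\nabla\calG[u^+],h}_\calH .
\]
The last three terms together have modulus at most $L\|e_n\|_\calV\|h\|_\calH+\frac L2\|h\|_\calH^2$. Put $g=L\|e_n\|_\calV+\|\zeta_n\|_\calH$. Using $L/2\le1/(4\tau)$ and $g\|h\|_\calH\le\|h\|_\calH^2/(4\tau)+\tau g^2$, we obtain
\begin{equation}\label{eq:B}
-\tau g^2\le B(h)\le\frac{\|h\|_\calH^2}{\tau}+\tau g^2 .
\end{equation}

\emph{Step 2: the competitor.}
Let $S=S(t_{n+1},t_n)$. By Proposition~\ref{prop:symmetry}(a), the function $b+S(U^n-b)=u^++Se_n$ belongs to $\calN_m$. It corresponds to $h=Se_n-e_n$. By \eqref{eq:mms} and \eqref{eq:B},
\[
\|e_{n+1}\|_\calV^2\le\|Se_n\|_\calV^2+\frac2\tau\|Se_n-e_n\|_\calH^2+4\tau g^2+2\varepsilon_n .
\]

\emph{Step 3: accumulation.}
Let $\omega_n=\int_{t_n}^{t_{n+1}}\omega$, so that $\omega_n^2/\tau\le\int_{t_n}^{t_{n+1}}\omega^2$. Proposition~\ref{prop:symmetry}(b) gives
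\begin{align*}
\|e_{n+1}\|_\calV^2&\le\Bigl(\ee^{2\omega_n}\bigl(1+2\omega_n^2/\tau\bigr)+8\tau L^2\Bigr)\|e_n\|_\calV^2+8\tau\|\zeta_n\|_\calH^2+2\varepsilon_n\\
&\le\ee^{4(\Lambda(t_{n+1})-\Lambda(t_n))}\|e_n\|_\calV^2+8\tau\|\zeta_n\|_\calH^2+2\varepsilon_n .
\end{align*}
Iterating proves \eqref{eq:mms-bound}.
\end{proof}

The approximation error enters \eqref{eq:mms-bound} once, through $e_0$, rather than at every step. This is why the bound does not deteriorate as $\tau\to0$.

\begin{remark}[Only nearby competitors matter]
The competitor moves each $w_j$ by at most $\omega_n$ and multiplies each $a_j$ by a factor in $[\ee^{-\omega_n},\ee^{\omega_n}]$. Theorem~\ref{thm:mms} therefore holds when the infimum in \eqref{eq:mms} is restricted to this set of increments. The accepted step may lie anywhere in $\calN_m$.
\end{remark}

\subsection{Levenberg--Marquardt Steps with Inexact Linear Solves}

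Condition \eqref{eq:mms} still refers to a nonconvex problem. We now replace it by one linear solve. Put
\[
\widetilde Q_n(z):=Q_{t_n,\theta^n}(z)+\tfrac\tau2\|J(\theta^n)z\|_\calV^2 ,
\]
choose any $z_n$ with
\begin{equation}\label{eq:lm}
\widetilde Q_n(z_n)\le\min\bigl\{0,\ \min_z\widetilde Q_n(z)+\rho\bigr\},
\end{equation}
and set $\theta^{n+1}=\operatorname{Exp}_{\theta^n}(\tau z_n)$. The exponential map is that of $(\R\times\Omega)^m$, so each hidden weight moves along a great circle or a straight line.

When $\calG=0$ and $f$ is constant in time, minimizing $\widetilde Q_n$ is one Levenberg--Marquardt step for $\calJ^n$. Conjugate gradients started at zero and stopped at objective accuracy $\rho$ satisfy \eqref{eq:lm}.

\begin{theorem}[Fully discrete error bound]\label{thm:lm}
Let Assumption~\ref{ass:transport} hold, with $s\ge d/2+3/2$ and $0<\rho\le1$. Put $\Gamma=\max\{m,1/\rho,|a^0|\}$. There is $c>0$, depending only on the dictionary, the energy, the transported solution and $T$, such that $\tau\le c\,\Gamma^{-30}$ implies
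\[
\|U(\theta^n)-u(t_n)\|_\calV^2\le\ee^{\Lambda(t_n)}\Bigl(\|U(\theta^0)-u(0)\|_\calV^2+\rho\bigl(1+|a^0|^2+4t_n\bigr)\Bigr),\qquad t_n\le T .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lm}. We have not tried to optimize the exponent.
\end{proof}

\section{Quasi-Optimality and Rates in the Width}\label{sec:rates}

\subsection{A Nonlinear C\'ea Lemma}

The symmetries are invertible, so the best-approximation error cannot become much smaller along the solution. Together with the preceding bounds, this gives the main result.

\begin{theorem}[Quasi-optimality at every width]\label{thm:cea}
Let Assumption~\ref{ass:transport} hold, and suppose that the initial network has $\calV$-error at most $\kappa E_m(u(0))$.
\begin{enumerate}[label=(\alph*)]
\item Let $s>d/2+1$. Every Gauss--Newton trajectory with $\rho(1+|a(0)|^2)+2\int_0^T\varepsilon\le\kappa^2E_m(u(0))^2$ satisfies
\[
\|U(\theta(t))-u(t)\|_\calV\le\sqrt2\,\kappa\,\ee^{\Lambda(t)}\inf_{U\in\calN_m}\|U-u(t)\|_\calV .
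\]
\item Let $2L\tau\le1$. Every neural MMS sequence with $8R_\tau^2+2\sum_n\varepsilon_n\le\kappa^2E_m(u(0))^2$ satisfies
\[
\|U^n-u(t_n)\|_\calV\le\sqrt2\,\kappa\,\ee^{5\Lambda(t_n)/2}\inf_{U\in\calN_m}\|U-u(t_n)\|_\calV .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:symmetry}(c), applied backward in time, gives $E_m(u(0))\le\ee^{\Lambda(t)/2}E_m(u(t))$. Insert this into Theorems~\ref{thm:gn} and~\ref{thm:mms}.
\end{proof}

Given $v$, $\xi$ and $L$, the constants do not depend on $\mu_0$. The schemes therefore inherit whatever nonlinear approximation rate the solution has. The following rate is available for every measure.

\begin{lemma}[Initial networks, after \citealp{SiegelXu}]\label{lem:approx}
For every finite signed measure $\mu$ and every $m\ge1$, there is a parameter $\theta$ with
\[
\|K(\nu_\theta-\mu)\|_\calV\le C\|\mu\|_{\rm TV}\,m^{-\alpha},\qquad |a|\le C\|\mu\|_{\rm TV}\,m^{1/2}.
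\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Separation from Linear Trial Spaces}

Take $\calG=0$ and $b=0$, and fix $T$ and $M$. Let $\mathcal U$ be the set of curves $u(t)=K\mu_t$ that satisfy \eqref{eq:continuity} with smooth fields, $\|\mu_0\|_{\rm TV}\le1$ and $\omega\le M$. Each of them solves \eqref{eq:flow} for the source $\ip{f,y}=\ip{\dot u,y}_\calH+\ip{u,y}_\calV$. When $\calV=H^1$ and $\calH=L^2$, this is the equation $\partial_tu-\Delta u+u=f$. We take $M$ so large that any point of $\Omega$ can be carried to any other in time $T$ by a rotation or translation field with $\omega\le M$.

\begin{theorem}[Beyond the Kolmogorov width]\label{thm:separation}
Assume \eqref{eq:weaker} and $s>d/2+1$.
\begin{enumerate}[label=(\alph*)]
\item Start from the network that Lemma~\ref{lem:approx} assigns to $\mu_0$, and let $0<\rho\le m^{-2\alpha-1}$. Then exact Gauss--Newton trajectories exist on $[0,T]$, and each satisfies
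\[
\max_{t\le T}\|U(\theta(t))-u(t)\|_\calV\le Cm^{-\alpha},
\]
with one constant $C$ for all $u\in\mathcal U$.
\item Fix $w_0\in\Omega$. For every subspace $W\subset\calV$ of dimension $m$, some $u\in\mathcal U$ with $u(0)=\sigma_{w_0}$ satisfies
\[
\dist_\calV(u(T),W)\ge c\,m^{1/2-\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:gn}, because $\Lambda(T)$ is bounded on $\mathcal U$ and $\rho(1+|a(0)|^2)\le Cm^{-2\alpha}$.

For (b), Weyl's law shows that the singular values $s_j$ of $K:L^2(\Omega)\to\calV$ are comparable to $j^{-\alpha}$. With $\mathbf P_W$ the orthogonal projector onto $W$,
\[
\int_\Omega\dist_\calV(\sigma_w,W)^2\dd w=\|(I-\mathbf P_W)K\|_{\rm HS}^2\ge\sum_{j>m}s_j^2\ge c\,m^{1-2\alpha}.
\]
Choose $w$ at which the integrand is at least its mean. Transport $\delta_{w_0}$ to $\delta_w$ by a rotation or translation.
\end{proof}

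For cubic ReLU networks in $H^1(\mathbb S^d)$, the two rates are $m^{-1/2-5/(2d)}$ and $m^{-5/(2d)}$. The first exponent stays above $1/2$ in every dimension, while the second tends to zero. The linear space may be adapted to the initial datum, but not to the source. The initial network in (a) is chosen with the same information.

\subsection{Smooth Solutions and Convergence to the Minimizer}

In (E1) and (E2), $K^{-1}$ maps smooth functions to smooth functions and nonzero constants to nonzero constants.

\begin{corollary}[Smooth solutions]\label{cor:smooth}
Consider (E1) or (E2) with $\calV=H^1$, $\calH=L^2$ and a constant offset $b$. Let $u$ be a solution of \eqref{eq:flow} that is smooth in space and time, and put $\mu_t=K^{-1}(u(t)-b)$. Start from the network of Lemma~\ref{lem:approx}, with zero tolerances, $2L\tau\le1$ and $0\le\rho\le m^{-2\alpha-1}$.
\begin{enumerate}[label=(\alph*)]
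\item If \eqref{eq:regular} holds, then on $[0,T]$
\begin{equation}\label{eq:rates}
\|U^n-u(t_n)\|_{H^1}\le C(m^{-\alpha}+\tau),\qquad \|U(\theta(t))-u(t)\|_{H^1}\le Cm^{-\alpha},
\end{equation}
where the second bound requires $s>d/2+1$. For almost every $b$, \eqref{eq:regular} holds on an interval of positive length. For sufficiently large $|b|$, it holds on all of $[0,T]$.
\item Let $\calF[u]=\frac12\|u\|_{H^1}^2-\ip{f,u}$ with $f$ smooth and constant in time, and let $u^*$ be its minimizer. Suppose that $\mu^2+|\nabla\mu|^2$ has a positive lower bound on $[0,\infty)\times\Omega$. This is the case for every smooth $u(0)$ once $|b|$ is large enough. Then \eqref{eq:rates} holds uniformly in time, and
\[
\|U^n-u^*\|_{H^1}\le\ee^{-t_n}\|u(0)-u^*\|_{H^1}+C(m^{-\alpha}+\tau)\qquad\text{for all }n\ge0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), Lemma~\ref{lem:smooth} verifies Assumption~\ref{ass:transport}, and Theorems~\ref{thm:gn} and~\ref{thm:mms} give \eqref{eq:rates}. Changing $b$ shifts $\mu$ by a constant. By Sard's theorem, zero is a regular value of $\mu_0$ for almost every $b$, and this persists for a positive time by compactness. For large $|b|$, the density has no zeros.

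For (b), $K$ commutes with $\Delta$. With $\mu^*=K^{-1}(u^*-b)$, we therefore have
\[
\mu_t=\mu^*+\ee^{-t}\ee^{t\Delta}(\mu_0-\mu^*).
\]
The second term does not depend on $b$, and all its derivatives are $O(\ee^{-t})$. In particular, the lower bound holds for large $|b|$. Whenever it holds, Lemma~\ref{lem:smooth} gives $\omega(t)\le C\ee^{-t}$. Since $L=0$, the quantities $\Lambda(T)$ and $R_\tau/\tau$ are bounded independently of $T$. Finally, $\|u(t)-u^*\|_{H^1}\le\ee^{-t}\|u(0)-u^*\|_{H^1}$.
\end{proof}

\section{Breakdown at a Change of Sign}\label{sec:breakdown}

Transport and reweighting cannot create a region of a new sign. We show that the undamped Gauss--Newton flow can fail when the exact density creates one. We work on an interval, where the equations are explicit.

Let $\calV=\calH=L^2(-1,1)$ and $\calF[u]=\frac12\|u-u^*\|^2$, with $u^*(x)=x^2/2$. In this section the networks are
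\[
U(x)=c_0+c_1x+\sum_{j=1}^ma_j(x-x_j)_+ ,
\]
all parameters are trained, and $\rho=0$. The role of the density is played by $u_{xx}$. We consider the exact solution
\begin{equation}\label{eq:example}
u(t,x)=\ee^{-t}\Bigl((\ee^t-2)\frac{x^2}2-\frac{x^4}{12}\Bigr),\qquad u_{xx}=\ee^{-t}(\ee^t-2-x^2).
\end{equation}
Its density is strictly negative for $t<T_*:=\log2$. At time $T_*$, a positive region is born at a non-degenerate maximum.

On $[0,T]$ with $T<T_*$, the proof of Theorem~\ref{thm:gn} applies. Indeed, $\xi=\dot u_{xx}/u_{xx}$ is smooth there. Let $\eta$ be orthogonal to the affine functions, with $\eta_{xx}=\xi e_{xx}$. Then $\|\eta\|\le C\|\xi e_{xx}\|_{H^{-2}}\le C\|e\|$. Moreover $(\dot u+\eta)_{xx}=\xi U_{xx}$, so $\dot u+\eta$ is in the range of $J$ and can serve as the competitor. Hence every exact trajectory satisfies $\|e(t)\|\le C_T\|e(0)\|$ on $[0,T]$. The next theorem shows that this fails for every $T>T_*$.

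\begin{theorem}[Loss of rank and of convergence]\label{thm:breakdown}
For every even $m\ge4$, there is an exact undamped Gauss--Newton trajectory of width $m$ on $[0,\infty)$ with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item On $[0,T_*]$ the Jacobian is injective and $\|U(t)-u(t)\|\le Cm^{-2}$.
\item Two neurons collide before time $T_*+Cm^{-2}$. The trajectory is continued by keeping collided neurons together.
\item $U(t)$ is concave for all $t$. Hence, for each $t>T_*$, the error has a positive lower bound independent of $m$.
\item $U(t)$ is constant in $x$ for $t\ge\log(12/5)$, and $U(t)\to1/6$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the equations.}
Let $\mathbf P$ be the orthogonal projector onto the range of $J$. This range contains $U$, so the flow is $\dot U=\mathbf Pu^*-U$. Put $r=\ee^t-2$ and $W=\ee^tU$, and let a prime denote $\mathrm d/\mathrm dr$. Then $W'=\mathbf Pu^*$, and the exact solution becomes $rx^2/2-x^4/12$. From now on $a_j$ denotes a weight of $W$.

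Suppose that the knots $x_j$ are distinct interior points with nonzero weights. The range of $J$ then consists of all piecewise affine functions on the mesh, with jumps allowed, so $\mathbf P$ acts cell by cell \citep[cf.][]{WathenBaines}. On a cell of length $\ell$, the slope of $\mathbf Pu^*$ is the midpoint of the cell, and $\mathbf Pu^*=u^*-\ell^2/12$ at both ends. Let $\ell_-$ and $\ell_+$ be the lengths of the cells to the left and right of $x_j$. Comparing jumps of the slope and of the value gives
\begin{equation}\label{eq:knots}
a_j'=\frac{\ell_-+\ell_+}{2},\qquad x_j'=\frac{\ell_+^2-\ell_-^2}{12a_j},\qquad(\text{slope of a cell})'=\text{its midpoint}.
\end{equation}

Write $m=2(N-5)$ and $h=1/N$. At $r=0$, let $W$ be the piecewise affine interpolant of $-x^4/12$ at the points $\pm jh$, $5\le j\le N$. The solution remains even. We label the positive knots so that $x_j(0)=jh$, and put $x_N\equiv1$. At $r=0$ all weights are negative, and
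\begin{equation}\label{eq:initial}
a_j=-\Bigl(j^2+\frac16\Bigr)h^3\quad(5<j<N),\qquad
\text{slope on }[x_j,x_{j+1}]\ge-\frac{(j+1)^3h^3}{3}\quad(5\le j<N).
\end{equation}

\emph{Step 2: backward evolution to $r=-1$.}
As $r$ decreases, the weights become more negative. By \eqref{eq:knots}, each knot then moves into the longer of its two cells. The longest cell does not grow and the shortest does not shrink, so all lengths stay in $[h,10h]$. The solution therefore exists on $[-1,0]$, with injective Jacobian. The interpolation error at $r=0$ is $O(h^2)$, and $\|W'-u^*\|_{L^\infty}\le(10h)^2/12$. We take the state at $r=-1$, that is at $t=0$, as the initial network. This proves (a).

\emph{Step 3: forward evolution.}
Call the innermost positive knot $x_i$ the \emph{front}; initially $i=5$. When it meets $x_{i+1}$, we add the two weights and give the merged knot the label $i+1$. We show that the following conditions persist:
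\begin{equation}\label{eq:bootstrap}
\text{all weights are negative},\qquad x_i>\Bigl(i-\frac18\Bigr)h,\qquad |x_j-jh|<\frac h8\quad(i<j<N).
\end{equation}
Suppose that they hold up to time $r$.

For $j\ge i$, the cell $[x_j,x_{j+1}]$ has existed since time $0$, and its midpoint has always been at least $jh$. Its slope is negative, because the central cell has slope zero and the weights are negative. By \eqref{eq:knots}, \eqref{eq:initial} and $j\ge5$,
\begin{equation}\label{eq:lifetime}
r<\frac{(j+1)^3h^2}{3j}\le\frac25(j+1)^2h^2 .
\end{equation}

Now let $i<j<N$. Applying \eqref{eq:lifetime} to the cell on the left of $x_j$ gives $r<\frac25j^2h^2$. Both cells adjacent to $x_j$ have always had length at most $5h/4$. Consequently
\[
a_j\le-j^2h^3+\frac{5h}4\cdot\frac25j^2h^2=-\frac{j^2h^3}2,\qquad
|x_j-jh|\le\frac25j^2h^2\cdot\frac{(5h/4)^2}{6j^2h^3}=\frac{5h}{48}<\frac h8 .
\]

At the front, $\ell_-=2x_i>9h$ and $\ell_+\le5h/4$. Hence
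\[
x_i'\ge\frac{6h^2}{|a_i|},\qquad 0<a_i'\le1 .
\]
So the front moves to the right. If $a_i\to0$ as $r\uparrow r_1$, then $|a_i(r)|\le r_1-r$ and the front would travel an infinite distance. This is impossible, so $a_i$ stays away from zero.

It follows that the velocities are bounded and that the solution of \eqref{eq:knots} continues until $x_i=x_{i+1}$. By \eqref{eq:lifetime}, this happens at a time $r\le\frac25(i+1)^2h^2$. If $i+1<N$, then \eqref{eq:bootstrap} holds again after the merger. The case $i=5$ proves (b).

\emph{Step 4: conclusion.}
Let merged neurons share one position and keep fixed proportions of their total weight. The range of the full Jacobian is then that of the reduced network. The resulting parameter curve is absolutely continuous and satisfies \eqref{eq:gn} with $\varepsilon=0$.

The two fronts reach $\pm1$ at a time $r\le2/5$, that is, $t\le\log(12/5)$. At that time $W$ is constant. We leave the knots at $\pm1$ afterward. The range of $J$ then consists of the affine functions, so $\dot U=1/6-U$. This proves (d).

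The weights are negative throughout, so $U(t)$ is concave. The concave functions form a closed subset of $L^2(-1,1)$, which by \eqref{eq:example} does not contain $u(t)$ for $t>T_*$. This proves (c).
\end{proof}

\begin{remark}[Dependence on the continuation]
Up to the first collision the trajectory is uniquely determined by its initial value. Thus, for ReLU networks, the Gauss--Newton flow need not preserve non-degeneracy. Parts (c) and (d) use the merging rule. We do not claim that the damped flow or the globally minimized MMS fails on this example.
\end{remark}

\section{Conclusions}

For the shallow networks considered here, smooth transport and reweighting of neurons act linearly on the energy space and preserve the model class at every width. Along solutions generated by these operations, this gives a C\'ea lemma for the neural MMS and for the Gauss--Newton flow, with no hypothesis on the computed trajectory. The result covers $H^1$ energies, damping and inexact solves, and it yields a rate that no fixed linear trial space attains on the same class. The example of Section~\ref{sec:breakdown} shows that the creation of a new sign region can end the convergence of the undamped flow.

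Several questions remain open. The proof needs a function to determine its representing measure, so it does not cover general ridge networks on bounded domains in dimension $d\ge2$, or deep networks. We have not tracked the dependence of the constants on $d$ or analyzed sampling. It would also be useful to know whether damping, or the reuse of merged neurons, restores convergence across a change of sign.

\appendix
\section{Deferred Proofs from the Main Text}\label{app:proofs}

\subsection{Verification of the Examples}\label{app:examples}

In (E2), $\calP=(1-\Delta)^{q-\beta}$, and the assertions follow at once.

In (E1), the Funk--Hecke formula shows that $K$ acts on spherical harmonics of even degree $l$ by a scalar $\lambda_l$. Its modulus is
\[
|\lambda_l|=c_{d,k}\,\frac{|\Gamma((l-k)/2)|}{\Gamma((l+k+d+1)/2)},\qquad c_{d,k}>0;
\]
see \citet{Rubin} and \citet[Appendix~D]{Bach}. Since $l-k$ is odd, $\lambda_l$ is finite and nonzero. By Stirling's formula, $|\lambda_l|$ is comparable to $(1+l)^{-k-(d+1)/2}$. Thus $K$ is an isomorphism from $H^{q-k-(d+1)/2}(\mathbb{RP}^d)$ onto the even part of $H^q(\mathbb S^d)$, for every real $q$. This gives the stated value of $s$, and it gives \eqref{eq:weaker} when $\calH=H^{q-1}$.

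The eigenvalues of $\calP$ are $\lambda_l^2(1+l(l+d-1))^q$. Those of $A=(-\Delta+(d-1)^2/4)^{1/2}$ are $l+(d-1)/2$. Stirling's formula holds in a complex sector. By Cauchy's estimates, $\calP=p(A)$ for a smooth function $p$ with $|p^{(j)}(x)|\le C_j(1+|x|)^{-2s-j}$ for all $j$. Such a function of a self-adjoint elliptic pseudodifferential operator of order one on a closed manifold is pseudodifferential of order $-2s$ (\citealp{Strichartz}; \citealp[Chapter~XII]{Taylor}).

\subsection{Proof of Theorem~\ref{thm:lm}}\label{app:lm}

Put $\theta(t)=\operatorname{Exp}_{\theta^n}((t-t_n)z_n)$ on $[t_n,t_{n+1}]$. We show by induction on $n$ that this curve satisfies \eqref{eq:gn} with $\varepsilon=2\rho$. The theorem then follows from Theorem~\ref{thm:gn}.

First note that $\mu_t$ is bounded in $H^{-s+1}$. Hence $\dot u$ is bounded in $\calV$, and $\ddot u=K(\dot X_t+X_t^2)\mu_t$ is bounded in $\calH$. By \eqref{eq:flow}, $f$ is Lipschitz with values in $\calV^*$.

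Suppose that the claim holds on $[0,t_n]$. Since $\|e(0)\|_\calV\le C\Gamma$, the bound \eqref{eq:gn-bound} gives $|a^n|\le C\Gamma^{3/2}$. At any parameter satisfying a bound of this form, the Cauchy--Schwarz inequality gives
\[
\|J\|+\|\calF_t'[U]\|_{\calV^*}\le C\Gamma^{3/2},
\]
where $J$ is regarded as a map into $\calV$. If $Q_{t,\theta}(z)\le0$ or $\widetilde Q_n(z)\le0$, then $\frac\rho2|z|^2\le C\Gamma^3|z|$. Thus
\begin{equation}\label{eq:ball}
|z|\le C\Gamma^4 .
\end{equation}
This applies to $z_n$. During the step, each $(a_j,w_j)$ therefore moves by at most $D:=m^{1/2}\tau|z_n|\le C\tau\Gamma^{9/2}$, and $D\le1$ if $c$ is small. In particular, $|a(t)|\le|a^n|+1$. So \eqref{eq:ball} also applies to the minimizer $z^*$ of $Q_{t,\theta(t)}$.

Identify the tangent spaces along the step by parallel transport. Then $\dot\theta(t)=z_n$. The derivative of $w\mapsto\sigma_w$ is $\frac12$-H\"older, so
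\begin{align*}
\|J(\theta(t))-J(\theta^n)\|&\le C(1+|a^n|)D^{1/2}\le C\Gamma^4\tau^{1/2},\\
\bigl\|\calF_t'[U(\theta(t))]-\calF_{t_n}'[U(\theta^n)]\bigr\|_{\calV^*}&\le C\tau\Gamma^{11/2}\le C\Gamma^4\tau^{1/2}.
\end{align*}
On the ball \eqref{eq:ball}, it follows that
\[
|Q_{t,\theta(t)}(z)-\widetilde Q_n(z)|\le C\bigl(\Gamma^{3/2}\cdot\Gamma^4\tau^{1/2}\cdot\Gamma^8+\tau\Gamma^{11}\bigr)\le C\Gamma^{14}\tau^{1/2}.
\]
For $\tau\le c\,\Gamma^{-30}$ with $c$ small, the right-hand side is at most $1/(2\Gamma)\le\rho/2$. By \eqref{eq:lm},
\[
Q_{t,\theta(t)}(z_n)\le\widetilde Q_n(z_n)+\tfrac\rho2\le\widetilde Q_n(z^*)+\tfrac{3\rho}2\le Q_{t,\theta(t)}(z^*)+2\rho .
\]
None of the constants depends on $n$, so the induction closes.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

By scaling, assume $\|\mu\|_{\rm TV}=1$. For bounded $m$, take $a=0$. For large $m$, cover $\Omega$ by coordinate cubes from a fixed finite atlas, with side $h$ comparable to $m^{-1/d}$. In each cube, place a rescaled copy of a fixed set of nodes for polynomial interpolation of degree $\lceil s\rceil$. Choose $h$ so that there are at most $m/2$ nodes in total.

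Assign each $w\in\Omega$ measurably to a cube containing it. Let $I_w$ be the measure on the nodes of that cube which evaluates the interpolant at $w$. Then $\|I_w\|_{\rm TV}\le C$. Sobolev embedding, the fractional Bramble--Hilbert lemma \citep{DupontScott} and scaling give
\[
\|\delta_w-I_w\|_{H^{-s}}\le Ch^{s-d/2}.
\]

Let $p=\lfloor m/2\rfloor$, and let $\chi=\mathrm d\mu/\mathrm d|\mu|\in\{\pm1\}$. Draw $w_1,\dots,w_p$ independently from $|\mu|$, and put
\[
\nu=\int_\Omega I_w\dd\mu(w)+\frac1p\sum_{i=1}^p\chi(w_i)(\delta_{w_i}-I_{w_i}).
\]
This measure has at most $m$ atoms, and its mean is $\mu$. By independence,
\[
\mathbb E\|\nu-\mu\|_{H^{-s}}^2\le Ch^{2s-d}/p\le Cm^{-2\alpha}.
\]
Choose a realization satisfying this bound, and write it as $\nu_\theta$. Then $\frac1m\sum_j|a_j|=\|\nu\|_{\rm TV}\le C$, which gives $|a|\le Cm^{1/2}$.\qed

\end{document}
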